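# Service Deployment with Employees and Contractors: Who Serves Faster, and When to Switch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Weng, and Xiao (2024) study a platform with two M/M/1 queues, one staffed by employees and one by contractors. For uniform waiting costs and reservation rates, they divide the wage–supply plane into three implicitly defined regimes. We allow general continuous distributions with full support and a strictly convex contractor wage bill. Whenever both workforces are used, the one with more capacity provides the faster and more expensive service. We then show that optimal staffing is monotone in the wage and the supply pool. If employees alone are profitable, three monotone curves separate four ordered, possibly empty, regimes. These two results hold for a class of waiting-cost distributions containing the uniform, for densities bounded above and away from zero under a margin condition, and for Beta distributions at high service values. A counterexample shows that the margin condition cannot be dropped. Under power-law lower tails, we determine exactly when the employee-only regime exists. In the original uniform model, it is empty. For that model we also give the contractor-only boundary in closed form under explicit parameter conditions.

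**Key words:** on-demand workforce, staffing, pricing, service differentiation, submodularity

## 1. Introduction

A delivery or ride-hailing platform can hire employees by the hour, attract contractors with a per-service wage, or do both. Two workforces allow it to sell a fast service to impatient customers and a cheap one to the rest. They also split its capacity between two queues. This tension makes the deployment problem nonconcave.

Lu et al. (2024), hereafter LWX, formulate the problem for a profit-maximizing service provider (SP). Their main result, Theorem 3, partitions the pairs of hourly wage $w_s$ and supply pool $K$ into an employee-only regime $\mathcal S$, a contractor-only regime $\mathcal O$, and a hybrid regime $\mathcal H$. It assumes uniform distributions and defines the boundaries through equalities between optimal profits. It does not determine which regimes are nonempty, whether $\mathcal O$ persists as $K$ grows, or which workforce is faster in $\mathcal H$.

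### 1.1. Our Approach and Contributions

We address three questions.

1. Which workforce should provide the faster service?
2. In what order do the regimes occur, and for which distributions?
3. Where are their boundaries?

We first fix both capacities and optimize prices. An exchange argument shows that the larger workforce should be the faster one, for every distribution in our model (Theorem 1). This removes the assignment decision and lets us prove that the capacities are substitutes, under a condition on customer heterogeneity or market coverage.

Theorem 2, the main result, uses this property to obtain monotone staffing and ordered regimes. It covers a class containing the uniform distribution, densities bounded above and away from zero when the margin is not too thin, and Beta distributions when the service value is high. Without such a restriction, a larger contractor pool can induce the SP to start hiring employees (Proposition 2).

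We then locate the boundaries. Theorem 3 gives a necessary and sufficient condition for $\mathcal S$ to exist when the distributions have power-law lower tails and employees alone are profitable. The LWX model fails this condition. Theorem 4 gives the boundary of $\mathcal O$ in that model on an explicit parameter range. Theorem 5 identifies the regimes in large markets for general distributions.

### 1.2. Literature Review

**Blended workforces.** Dong and Ibrahim (2020) minimize staffing cost when the supply of flexible workers is random. Lobel et al. (2024) compare employees and contractors in a newsvendor model. LWX add price and lead-time differentiation, and theirs is the closest result we know. The model, and the change of variables from prices to loads and lead times, are taken from them.

**Price/lead time differentiation.** Mendelson and Whang (1990) and Afèche and Pavlin (2016) design incentive-compatible priority menus. Bodas and Manjunath (2016) study revenue maximization with two given parallel servers and heterogeneous waiting costs. For identical customers, socially optimal routing among M/M/1 queues gives larger servers shorter delays (see Bell and Stidham 1983). Theorem 1 is a counterpart with private waiting costs and endogenous staffing. Our revenue formula is the usual screening calculation (Mussa and Rosen 1978). The passage from submodularity to monotone decisions is the method of Topkis (1978); the work here lies in establishing submodularity.

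**Outline.** Section 2 gives the model. Section 3 compares the two workforces, and Section 4 characterizes the optimal deployment. Section 5 treats large markets and the counterexample, and Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

**Customer behavior.** Customers arrive at rate $\Lambda$. A customer of type $\theta\sim F$ obtains $V-p_i-\theta W_i$ from service $i\in\{s,o\}$, where $p_i$ is the price and $W_i$ the lead time. She chooses the best service or balks for utility zero. Indifferent customers may be split between services.

**Service mechanism.** Service $i$ has $k_i$ workers of rate $\mu_i$ and demand $\lambda_i$, so that $W_i=1/(k_i\mu_i-\lambda_i)$. Employees provide service $s$ at cost $w_sk_s$, where $w_s>0$. Contractors provide service $o$ at a per-service wage $w_o$. They come from a pool of size $K>0$ with reservation rates distributed as $G$, and participation satisfies $k_o=KG(\lambda_ow_o/k_o)$. The least wage bill that attracts $k_o\le K$ contractors is therefore
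$$Kh(k_o/K),\qquad h(s)=sG^{-1}(s).$$

**Service deployment and pricing.** The SP chooses prices, $k_s$, and $w_o$ to maximize $p_s\lambda_s+p_o\lambda_o-w_sk_s-w_o\lambda_o$ subject to these equilibrium conditions. The optimal profit is $\pi^*$. It is $\pi^S$ if only employees are allowed and $\pi^O$ if only contractors are allowed. Following LWX, $\mathcal H_1$ and $\mathcal H_2$ denote hybrid deployments in which contractors are slower and faster, respectively, and
$$\overline C_s=\frac{w_s}{\mu_s}+2\sqrt{\frac{w_s}{\Lambda\mu_s}}.$$

*Table 1. Scaled notation*

| Notation | Meaning |
|---|---|
| $v=\Lambda V$ | service value |
| $a=\sqrt{\Lambda w_s/\mu_s}$, $\ \sigma=\sqrt{a^2+2a}=\sqrt{\Lambda\overline C_s}$ | employee cost parameters |
| $n=k_s\mu_s/\Lambda$, $\ m=k_o\mu_o/\Lambda$ | employee and contractor capacity |
| $C_K(m)=Kh(\Lambda m/(K\mu_o))$, $\ m\le K\mu_o/\Lambda$ | contractor wage bill |
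| $q=F^{-1}$, $\ R(x)=xq(x)$ | quantile and cumulative virtual waiting cost |

Throughout, $F$ and $G$ are continuous and strictly increasing from $[0,1]$ onto $[0,1]$, and $h$ is strictly convex. The last condition holds, for example, when $G$ is differentiable and log-concave. LWX take $F$ and $G$ uniform, so that $R(x)=x^2$ and $h(s)=s^2$. As in their analysis, staffing levels are real numbers.

## 3. Portfolio of Two Workforces: Faster vs Slower Service

### 3.1. Assignment of Workforces

A *plan* assigns the workforces to tiers 1 and 2, giving capacities $(u_1,u_2)=(n,m)$ or $(m,n)$, and chooses $0\le x\le X\le1$. Tier 1 serves the customer quantiles $[0,x]$, and tier 2 serves $(x,X]$. We call $X$ the *coverage*. Define the slacks and the delay cost by
$$z_1=u_1-x,\qquad z_2=u_2-(X-x),\qquad D=\frac{R(x)}{z_1}+\frac{R(X)-R(x)}{z_2}.$$
A tier without load contributes $0$ to $D$. A loaded tier without positive slack contributes $+\infty$.

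**Lemma 1 (Reformulation).** *The optimal profit is attained and equals the maximum over plans of*
$$vX-D-a^2n-C_K(m).\tag{1}$$
*Optimal policies and optimal plans have the same staffing levels and loads.*

**Theorem 1 (The Larger Workforce Is Faster).** *In every optimal policy that uses both workforces, $k_s\mu_s\ne k_o\mu_o$. The workforce with the larger capacity has a strictly shorter lead time and a strictly higher price.*

If the larger workforce were slower, the SP could exchange the two lead times by moving customers between the queues. Coverage and wages would stay the same, and more customers would buy the fast service. Thus $\mathcal H_1$ and $\mathcal H_2$ are distinguished exactly by which workforce holds most of the capacity.

### 3.2. Substitution between Workforces

For $X_0\in[0,1)$, call $F$ *regular above $X_0$* if $R$ is twice continuously differentiable on $(0,1)$, is convex on $[X_0,1]$, and satisfies
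$$R'(X)\,[R'(X)-R'(x)]\le 2R''(X)\,[R(X)-R(x)]\quad\text{for } X_0<X<1,\ 0<x<X.\tag{2}$$
By convention, every $F$ is regular above $1$. Let $\Psi(n,m)\in[-\infty,v]$ be the largest revenue $vX-D$ among plans with capacities $n,m$ and coverage at least $X_0$.

**Proposition 1 (Substitution).** *If $F$ is regular above $X_0$, then $\Psi$ is submodular:*
$$\Psi(n,m')+\Psi(n',m)\ge\Psi(n,m)+\Psi(n',m')\qquad(n\le n',\ m\le m').$$

In particular, the capacities are substitutes for every $F$ when the whole market is served.

## 4. Portfolio of Differentiated Services: Hybrid Model

### 4.1. Optimal Service Deployment

Fix $V,\Lambda,\mu_s,\mu_o$, and $G$. Each of the following cases specifies a set $\mathcal W$ of positive wages.

- **(a)** $R''$ is continuous, nonnegative, and nondecreasing on $(0,1)$, and $\mathcal W=(0,\infty)$.
- **(b)** $F$ has a density between $\underline f>0$ and $\overline f<\infty$. With $\kappa=\overline f^{\,1/2}/\underline f$,
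$$\mathcal W=\{w_s:\ V-w_s/\mu_s\ge5\kappa\sqrt{V/\Lambda}\}.$$
- **(c)** $F$ is a Beta distribution, $\mathcal W=(0,\overline w]$, and $V$ exceeds a threshold that depends only on $F$, $\Lambda$, and $\overline w/\mu_s$.

Case (a) includes the uniform, truncated exponential, and Beta$(1,\gamma)$ distributions with $\gamma\ge1$, because their quantile functions have nonnegative Taylor coefficients.

**Theorem 2 (Optimal Service Deployment).** *Suppose that (a), (b), or (c) holds, and let $(w_s,K)\in\mathcal W\times(0,\infty)$.*

*(i) Some optimal policy has both the fewest employees, $k_s^*$, and the most contractors, $k_o^*$, among all optimal policies. In each of $w_s$ and $K$, $k_s^*$ is nonincreasing and $k_o^*$ is nondecreasing. If both parameters strictly increase, these comparisons hold between arbitrary optimal policies.*

*(ii) On the wages in $\mathcal W$ with $\pi^S>0$, there are nonincreasing functions $0\le K_1\le K_2\le K_3<\infty$, with $K_2>0$, such that the policy in (i) is as follows.*

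| Supply pool | Regime | Deployment |
|---|---|---|
| $K<K_1(w_s)$ | $\mathcal S$ | employees only |
| $K_1(w_s)<K<K_2(w_s)$ | $\mathcal H_1$ | both; employees have more capacity and are faster |
| $K_2(w_s)<K<K_3(w_s)$ | $\mathcal H_2$ | both; contractors have more capacity and are faster |
| $K>K_3(w_s)$ | $\mathcal O$ | contractors only |

The condition $\pi^S>0$ holds whenever $V>\overline C_s$. A higher wage or a larger pool can move the SP only forward along $\mathcal S\to\mathcal H_1\to\mathcal H_2\to\mathcal O$, possibly skipping regimes.

Even for uniform distributions, this adds three conclusions to Theorem 3 of LWX: monotone staffing, persistence of $\mathcal O$ as $K$ grows, and at most one switch of the faster workforce. Case (b) places no shape restriction on the density, and its required margin vanishes as the market grows. Case (c) concerns the family that LWX examine numerically.

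### 4.2. The Employee-Only Regime

Write $F(\theta)\asymp\theta^\alpha$ if the ratio of the two sides is bounded above and away from zero as $\theta\downarrow0$. The next result does not require (a)–(c).

**Theorem 3 (Existence of Regime $\mathcal S$).** *Suppose that $\pi^S>0$, $F(\theta)\asymp\theta^\alpha$, and $G(r)\asymp r^\beta$, where $\alpha,\beta>0$.*

*(i) If $\alpha<1+1/\beta$, then $\pi^*>\pi^S$ for every $K>0$.*

*(ii) If $\alpha\ge1+1/\beta$, then every optimal policy uses employees only when $K$ is sufficiently small.*

In the uniform model $\alpha=\beta=1$, so $\mathcal S$ is empty and $K_1=0$. This corrects the discussion following Theorem 3 of LWX, which places $\mathcal S$ at small pools and low wages. The SP can always gain by matching its most patient customers with its cheapest contractors.

The gain can be small and can rely on continuous staffing. Take $\Lambda=30$, $V=2$, $\mu_s=\mu_o=1$, $w_s=0.1$, and $K=10$. Moving demand $1/12$ to $k_o=1/6$ contractors gains at least $1/360$, by (9) below.

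### 4.3. The Contractor-Only Regime

**Theorem 4 (Boundary of Regime $\mathcal O$).** *There is an absolute constant $\sigma^*\in(10/3,\,7/2]$ with the following property. Let $F$ and $G$ be uniform, $V>\overline C_s+2\sqrt{\overline C_s/\Lambda}$, and $\mu_o\overline C_s\le2$. Then*
$$K_3(w_s)\ \ge\ K^\dagger:=\frac{2\Lambda}{\mu_o^2\,\overline C_s}\left(1+\frac1{\sqrt{\Lambda\overline C_s}}\right),$$
*with equality if and only if $\sqrt{\Lambda\overline C_s}\ge\sigma^*$.*

Under these hypotheses, the formula is exact and independent of $V$ whenever $\Lambda\overline C_s\ge12.25$. For the LWX parameters $\Lambda=30$, $V=2$, $\mu_s=\mu_o=1$, it applies to all $w_s\in[0.24,1]$ and gives $K_3(0.5)\approx95.7$.

## 5. Extensions

### 5.1. Large Markets

Let $s^*$ maximize $(w_s\mu_o/\mu_s)s-h(s)$ over $[0,1]$. It is unique, and it is positive because $h(s)=o(s)$ near zero.

**Theorem 5 (Large-Market Deployment).** *Fix $F$, $G$, $w_s$, $\mu_s$, $\mu_o$, $V>w_s/\mu_s$, and $\xi>0$. Let $K=\xi\Lambda/(\mu_os^*)$. For all sufficiently large $\Lambda$, every optimal policy is of type $\mathcal H_1$ if $\xi<1/2$, of type $\mathcal H_2$ if $1/2<\xi<1$, and of type $\mathcal O$ if $\xi>1$.*

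For distributions in case (a) or (b), it follows that
$$\frac{\mu_os^*}{\Lambda}\,(K_1,K_2,K_3)\longrightarrow\left(0,\tfrac12,1\right).$$
Both hybrid regimes are therefore nonempty in large markets, and their widths are asymptotically equal.

### 5.2. Polarized Customers

**Proposition 2 (Return of Employees).** *Let $\Lambda=10^4$, $V=1.03$, $w_s=\mu_s=\mu_o=1$, and let $G$ be uniform. Suppose that $q(0.5)\le10^{-6}$ and $q(0.505)\ge0.81$. Every optimal policy uses contractors only at $K=11{,}000$, and uses both workforces at $K=15{,}000$.*

Here $V>\overline C_s$, and $F$ can be piecewise linear with a density bounded above and away from zero. The margin condition in (b) therefore cannot be removed. With the smaller pool, the SP serves only patient customers. With the larger pool, it serves impatient customers as well and brings back employees.

## 6. Concluding Remarks

The optimal deployment rests on two properties. The larger workforce serves faster, and under the conditions of Theorem 2 the two capacities are substitutes. Together they order the regimes. We have not found a closed form for $K_2$, or for $K_3$ when $\sigma<\sigma^*$. Our exchange argument also uses the fact that an M/M/1 lead time depends only on slack, so the M/M/$k$ case remains open.

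## Appendix. Proofs

### Proof of Lemma 1

Given a policy, label the services so that $W_1\ge W_2$. If only one is used, call it tier 2 and set $x=0$. Since utilities are affine and decreasing in $\theta$, the joining types are $[0,q(X)]$, and
$$p_2\le V-q(X)W_2,\qquad p_1=p_2-q(x)(W_1-W_2).$$
The second relation applies when both services are used. As $\Lambda W_i=1/z_i$, revenue is at most $vX-D$ and profit is at most (1). Conversely, these prices with equality implement any plan that has one loaded tier or satisfies $z_1\le z_2$, once any unloaded workforce is dismissed.

If both tiers are loaded, interchanging their labels while keeping each workforce's load lowers $D$ by
$$[R(X)-R(x)-R(X-x)]\,(1/z_2-1/z_1).\tag{3}$$
The bracket is positive because $R(x)/x$ is strictly increasing. Hence plans with $z_1>z_2$ are not optimal. Finally, (1) is upper semicontinuous, and we may restrict to the compact set on which $n\le v/a^2$. ∎

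We will use three facts repeatedly. First, in an optimal plan an unloaded workforce has zero capacity; we write such plans with $x=0$. Second, for $X>0$ and finite $D$,
$$D\ge R(X)/(n+m-X).\tag{4}$$
Thus *merging* all capacity into the contractor queue never raises $D$. Third, suppose employees have load $y$ and their term of $D$ has numerator $N$. Their optimal slack is $\sqrt N/a$, and their wage plus delay cost is then
$$a^2y+2a\sqrt N.\tag{5}$$
In particular, $\pi^S\ge v-\sigma^2$.

### Proof of Theorem 1

Take an optimal plan with both tiers loaded. By (3), $z_1\le z_2$. Suppose $z_1=z_2=z$. By (3) we may label the tiers so that $x\le X/2$. Raising $x$ by $\epsilon$ changes $D$ by $\epsilon[2R(x)-R(X)]/z^2+o(\epsilon)<0$, a contradiction. Hence $z_1<z_2$, and tier 2 is strictly faster and more expensive.

Suppose $u_1>u_2$. Exchange the workforces between the tiers, keep $X$, and replace $x$ by
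$$x'=x-(u_1-u_2)=u_2-z_1>u_2-z_2>0.$$
The slacks of tiers 1 and 2 are still $z_1$ and $z_2$. Therefore $D$ falls by
$$[R(x)-R(x')]\,(1/z_1-1/z_2)>0.\tag{6}$$
So $u_1\le u_2$.

Put $\eta_1=R(x)/z_1^2$ and $\eta_2=[R(X)-R(x)]/z_2^2$. Since $R(x)-R(x-\epsilon)\ge\epsilon q(x)$, lowering $x$ by $\epsilon$ changes $D$ by at most
$$\epsilon\,[\eta_2-\eta_1-q(x)(1/z_1-1/z_2)]+o(\epsilon).$$
Optimality gives
$$\eta_1<\eta_2.\tag{7}$$
The employees' tier has $\eta_i=a^2$, because their slack is optimal. If $u_1=u_2$, both assignments of the workforces would be optimal. Then $\eta_1=\eta_2=a^2$, contradicting (7). ∎

### Proof of Proposition 1

Define
$$A(x,u)=-\frac{R(x)}{u-x},\qquad T(x,u)=\max_{\max(x,X_0)\le X\le1}\left\{vX-\frac{R(X)-R(x)}{u+x-X}\right\},$$
with the conventions used for $D$. Let $\Phi(u_1,u_2)=\max_{0\le x\le1}\{A(x,u_1)+T(x,u_2)\}$. Then $\Psi(n,m)=\max\{\Phi(n,m),\Phi(m,n)\}$.

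*Step 1.* We show that, for $x<x'$ and $u<u'$,
$$\begin{aligned}A(x,u)+A(x',u')&\ge A(x',u)+A(x,u'),\\ T(x,u')+T(x',u)&\ge T(x,u)+T(x',u').\end{aligned}\tag{8}$$
The first inequality is trivial if $u\le x'$. Otherwise it holds because $\partial_uA=R(x)/(u-x)^2$ increases in $x$.

For the second, we may assume $T(x,u)$ is finite, and then all four values are finite. Consider $T(x,t)$ for $t>(X_0-x)^+$. Locally in $t$, the delay term at a maximizer $X$ is bounded. Moreover, either the slack $z=t+x-X$ is at least $t/2$, or $R(X)-R(x)\ge R(t/2)$. So $z$ is locally bounded away from zero, and $T(x,\cdot)$ is locally Lipschitz. Wherever its derivative exists, it equals
$$\eta=[R(X)-R(x)]/z^2$$
at any maximizer. If $x\ge X_0$, then $vx\le T(x,t)\le v(x+t)$, which also gives continuity at $t=0$. The same statements hold for $x'$, with quantities $X',z',\eta'$. It therefore suffices to prove $\eta'\le\eta$ at each $t\in(u,u')$.

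Suppose $\eta'>\eta$. Then $X'>x'$. Also $X'>X$, since otherwise $\eta'$ would have the smaller numerator and the larger slack. Hence $X_0<1$, $X$ can be raised, and $X'$ can be lowered. The one-sided optimality conditions give
$$\eta'+R'(X')/z'\le v\le\eta+R'(X)/z.$$
Thus $R'(X')/z'<R'(X)/z$. Convexity implies $z'>z$, that is, $X'-x'<d:=X-x$. By (2), the function $H(y)=[R(y)-R(y-d)]/R'(y)^2$ is nonincreasing on $[X,X']$. Consequently,
$$\eta'<H(X')\frac{R'(X')^2}{z'^2}<H(X)\frac{R'(X)^2}{z^2}=\eta,$$
a contradiction.

*Step 2.* We show that $\Phi$ is submodular. Let $u_1<u_1'$ and $u_2<u_2'$. Let $x$ be optimal for $(u_1,u_2)$ and $x'$ for $(u_1',u_2')$. Use $\min(x,x')$ at $(u_1,u_2')$ and $\max(x,x')$ at $(u_1',u_2)$. If $x\le x'$, the sum of the $A$ terms is unchanged, and by (8) the sum of the $T$ terms does not fall. If $x>x'$, the same holds with $A$ and $T$ interchanged.

*Step 3.* We show that $\Phi(u_1,u_2)\le\Phi(u_2,u_1)$ when $u_1>u_2$. Take a plan for $(u_1,u_2)$ with finite $D$. If at most one tier is loaded, give all the load to the larger workforce and call it tier 2. If both are loaded, apply (3) when $z_1\ge z_2$, and the exchange in (6) when $z_1<z_2$. Each operation keeps $X$ and does not raise $D$. Hence
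$$\Psi(n,m)=\Phi(\min(n,m),\max(n,m)).$$

*Step 4.* By Steps 2 and 3, $\Psi$ satisfies the required inequality on any rectangle lying on one side of the diagonal. On a square $[p,p']^2$,
$$\Psi(p,p)+\Psi(p',p')\le\Phi(p,p')+\Phi(p',p)\le\Psi(p,p')+\Psi(p',p).$$
For a general rectangle $[n,n']\times[m,m']$, we may assume $\Psi(n,m)$ is finite. Then $\Psi$ is finite on the whole rectangle, since it is nondecreasing. Cut both axes at $n,n',m,m'$. Every resulting cell is of one of the two kinds above, and summing their inequalities proves the claim. ∎

### Proof of Theorem 2

*Step 1.* In each case we find $X_0$ such that $F$ is regular above $X_0$ and every optimal plan with $w_s\in\mathcal W$ has $X\ge X_0$.

*Case (a).* Take $X_0=0$. Since $0\le R'(x)\le R'(X)$,
$$2R''(X)[R(X)-R(x)]\ge2\int_x^XR''R'=R'(X)^2-R'(x)^2\ge R'(X)[R'(X)-R'(x)].$$

*Case (b).* We show that $X_0=1$ works. We have $x/\overline f\le q(x)\le x/\underline f$, and $q$ is Lipschitz with constant $1/\underline f$. Hence, almost everywhere,
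$$(\sqrt R)'=\tfrac12\left(\sqrt{q/x}+q'\sqrt{x/q}\right)\le\kappa.$$
So $\sqrt R$ is $\kappa$-Lipschitz, and $\kappa\ge1$. The wage condition reads $v-a^2\ge5\kappa\sqrt v$. It implies $a<\sqrt v$ and $\pi^S>0$.

Suppose an optimal plan has $0<X<1$. Lowering $X$ is not profitable, so $\eta_2\le v$. By (7) and $z_1<z_2$, or directly if $x=0$, we get $R(X)/z_2^2\le2v$. Therefore
$$[R(X+\epsilon)-R(X)]/z_2\le2\kappa\sqrt{2v}\,\epsilon+O(\epsilon^2).$$
Now add load $\epsilon$ to the employees. If they form tier 2, raise $X$ and $n$ by $\epsilon$. Otherwise they form tier 1, possibly empty; raise $x$ and $X$ by $\epsilon$ and staff that tier as in (5). In both cases $z_2$ is unchanged, and profit rises by at least
$$\left(v-a^2-2a\kappa-2\kappa\sqrt{2v}\right)\epsilon-O(\epsilon^2).$$
This is positive for small $\epsilon$ because $2+2\sqrt2<5$, a contradiction.

*Case (c).* Let $F$ be Beta$(\alpha_1,\alpha_2)$, and let $\overline\sigma$ be the value of $\sigma$ at $\overline w$. Every optimal plan satisfies $vX-D\ge v-\overline\sigma^2$ and $D\ge R(X)/z_2$. For $v\ge2\overline\sigma^2$, this gives
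$$X\ge1-\overline\sigma^2/v\ge1/2,\qquad 1/z_2\le\overline\sigma^2/R(1/2).$$

If $\alpha_2\le1$, then $R'$ is bounded on $[1/2,1)$. An optimum with $X<1$ requires $v\le R'(X)/z_2+1/z_2^2$, and the right side is bounded independently of $v$. So $X_0=1$ works for large $v$.

If $\alpha_2>1$, put $t=1-x$ and $\gamma=1/\alpha_2<1$. Near $y=0$, $1-F(1-y)$ is $y^{\alpha_2}$ times a positive analytic function. Inverting gives $R(x)=(1-t)(1-\psi(t^\gamma))$, with $\psi$ analytic and $\psi(0)=0<\psi'(0)$. Differentiation yields $R^{(j)}(x)\sim c_jt^{\gamma-j}$ as $t\downarrow0$, with $c_j>0$ for $j=1,2,3$. Thus $R''$ is positive and increasing on some $[x_1,1)$, and $R''/R'^2\to\infty$.

For $x\ge x_1$, inequality (2) follows as in case (a). For $x<x_1$, it follows from $R'(X)^2\le2R''(X)[R(X)-R(x_1)]$, which holds for all $X$ above some $X_0\in(x_1,1)$. Finally, take $v$ so large that $1-\overline\sigma^2/v\ge X_0$.

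*Step 2.* By Step 1, the optimal staffing pairs are exactly the maximizers of $\Psi(n,m)-a^2n-C_K(m)$, and $\Psi$ is submodular. Let $(n,m)$ be optimal at $(w_s,K)$, and let $(n',m')$ be optimal at $(w_s',K')\ge(w_s,K)$. Use $(\max(n,n'),\min(m,m'))$ in the first problem and $(\min(n,n'),\max(m,m'))$ in the second. Both are feasible. Summed over the two problems:

- Revenue does not fall, by Proposition 1.
- Employee wages do not rise, since $w_s\le w_s'$.
- Contractor wages do not rise, since the marginal cost $(\Lambda/\mu_o)h'(\Lambda m/(K\mu_o))$ decreases in $K$. Here $h'$ is a one-sided derivative.

Hence both new pairs are optimal. Apply this with equal parameters to an optimum with least $n$ and one with greatest $m$, which exist by compactness. This produces $(k_s^*,k_o^*)$. Applying it with ordered parameters gives monotonicity.

If both parameters strictly increase, then $n'>n$ or $m'<m$ would make one of the wage comparisons strict, contradicting optimality. This proves (i).

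*Step 3.* When $\pi^S>0$, the selected pair is not $(0,0)$. By (i), the parameter sets
$$\{m>0\}\supseteq\{m>n\}\supseteq\{n=0\}$$
are closed under increases of $w_s$ and $K$ within the stated domain. Let $K_1,K_2,K_3$ be their infima in $K$. These functions are ordered and nonincreasing, and Theorem 1 gives the table.

Since $n+m\ge X\ge\pi^S/v$ and $m\le K\mu_o/\Lambda$, we have $K_2>0$. Every optimum satisfies $n\le v/a^2$ and $h(k_o/K)\le v/K$. As $K\to\infty$, the fraction of the pool needed to supply $n+m$ therefore tends to zero. Because $h'(0+)=0$, the marginal contractor cost up to $n+m$ is eventually below $a^2$. Merging then strictly improves any such plan with $n>0$. Thus $K_3<\infty$. ∎

### Proof of Theorem 3

(i) Start from an optimal employee-only plan, whose coverage is positive. Give its most patient load $x$ to contractors with slack $z_1$, and reduce $n$ by $x$. This shows that
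$$\pi^*-\pi^S\ge a^2x-R(x)/z_1-C_K(x+z_1).\tag{9}$$
Choose $z_1=2q(x)/a^2=O(x^{1/\alpha})$, which is feasible for small $x$. The right side becomes
$$a^2x/2-O\big((x+x^{1/\alpha})^{1+1/\beta}\big).$$
It is positive for small $x$ when $\alpha<1+1/\beta$.

(ii) Let $X_1=\pi^S/v$, and suppose an optimal plan has $m>0$. For small $K$ we have $m<X_1/2<n$, so contractors form tier 1 by Theorem 1. Then $x<m$, $z_1<m$, and, for small $K$,
$$z_2=\sqrt{R(X)-R(x)}/a\ge\sqrt{R(X_1)-R(X_1/2)}/a\ge2m.$$
Letting employees take over the load $x$ at unchanged slack $z_2$ cannot be profitable. Hence
$$C_K(m)\le a^2x-R(x)(1/z_1-1/z_2)\le x\left[a^2-\frac{q(x)}{2m}\right].$$
The bracket must be positive, so $x\le F(2a^2m)$ and $C_K(m)\le B_1m^\alpha$. On the other hand, $C_K(m)\ge B_2K^{-1/\beta}m^{1+1/\beta}$. The constants $B_1,B_2>0$ do not depend on $K$ or $m$. Since $m<1$ and $\alpha\ge1+1/\beta$, these bounds are incompatible for small $K$. ∎

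### Proof of Theorem 4

Here $C_K(m)=bm^2$ with $b=\Lambda^2/(K\mu_o^2)$, and $v>\sigma^2+2\sigma$. Put $m^\dagger=1+1/\sigma$. At $K^\dagger$ we have $b=b^\dagger:=\sigma^2/(2m^\dagger)$, and $m^\dagger$ is feasible because $\mu_o\overline C_s\le2$.

*Step 1: the lower bound.* Suppose a contractor-only plan with coverage $X$ and slack $z$ is optimal. Put $L=X/z$. Moving its most patient load $\epsilon$ to employees costs $\sigma^2\epsilon$ by (5) and saves $L^2\epsilon+o(\epsilon)$. So $L\le\sigma$.

If $X<1$, optimality in $X$ gives $v\le L^2+2L$, which is impossible. Hence $X=1$ and $m=1+1/L\ge m^\dagger$. Lowering $m$ is not profitable, so $2bm\le L^2\le\sigma^2$. Thus $b\le b^\dagger$, which proves $K_3\ge K^\dagger$.

*Step 2: reduction to full coverage.* The inequalities $bm^2\ge\sigma^2m-\sigma^4/(4b)$ and $X^2/z+\sigma^2z\ge2\sigma X$ give
$$\pi^O\le v-\sigma^2-2\sigma+\sigma^4/(4b).$$
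At $K^\dagger$, equality holds for $X=1$ and $m=m^\dagger$, so $\pi^O=v-\sigma-b^\dagger(m^\dagger)^2$. The bound is continuous in $K$, and $\pi^*$ is nondecreasing in $K$. Therefore $K_3=K^\dagger$ if and only if no plan beats $\pi^O$ at $K^\dagger$. Fix $K=K^\dagger$ from now on.

By Theorem 3, optimal plans have contractor load $\ell>0$. Fix $\ell$ and the contractor slack $z$. By (5), profit as a function of the employee load $y\in[0,1-\ell]$ is
$$v(\ell+y)-b^\dagger(\ell+z)^2-\begin{cases}a^2y+2a\sqrt{y^2+2\ell y}+\ell^2/z,&\text{contractors in tier 1},\\ \sigma^2y+(\ell^2+2\ell y)/z,&\text{contractors in tier 2}.\end{cases}$$
Both profit functions are convex in $y$. It thus suffices to compare $\pi^O$ with plans having $y=1-\ell\in(0,1)$. Write $\pi^O$ minus the profit as $\sigma E_j$ when contractors are in tier $j$. To compute $E_j$, use
$$b^\dagger m^2=b^\dagger(m^\dagger)^2+\sigma^2(m-m^\dagger)+b^\dagger(m-m^\dagger)^2.$$

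*Step 3: contractors in tier 2.* With $t=\sigma z-1>-1$,
$$E_2=\frac{t^2-y^2}{1+t}+\frac{(\sigma y-t)^2}{2(1+\sigma)}.$$
We claim that $E_2\ge0$ for $\sigma\ge3$. This is clear if $|t|\ge y$. If $|t|<y$, the last term increases in $\sigma\ge3$, and at $\sigma=3$,
$$8(1+t)E_2=(y-3t)^2+t(3y-t)^2\ge y(y-3t)^2+t(3y-t)^2=(y+t)^3>0.$$

*Step 4: contractors in tier 1.* With $t=\sigma z-\ell>-\ell$,
$$E_1=\frac{2a}{\sigma}\left(\sqrt{1-\ell^2}-y\right)-2y+\frac{t^2}{\ell+t}+\frac{((1+\sigma)y-t)^2}{2(1+\sigma)}.$$
The minimum over $t$ lies in $[0,(1+\sigma)y]$. On this range $m\le m^\dagger$, so the plan is feasible. The minimum is unchanged if we take it over $t\ge0$ and replace $(1+\sigma)y-t$ by its positive part. After this replacement, every term is nondecreasing in $\sigma$, because $a/\sigma=\sqrt{a/(a+2)}$ increases and $\sqrt{1-\ell^2}\ge y$.

Hence the set of $\sigma>0$ for which $E_1\ge0$ for all $\ell,t$ is closed and is preserved when $\sigma$ increases. Let $\sigma^*$ be its infimum. Note that $2a/\sigma=3/2$ at $\sigma=24/7$.

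At $\sigma=10/3$, take $\ell=0.28$ and $t=0.2$. Then
$$E_1<0.36-1.44+\tfrac1{12}+\tfrac3{26}(2.92)^2<0.$$
So $\sigma^*>10/3$.

At $\sigma=7/2$, let $\rho$ be real and put $p=2\rho-\rho^2$. Completing squares gives
$$\frac{t^2}{\ell+t}\ge pt-\rho^2\ell,\qquad\frac{(4.5y-t)^2}{9}\ge p(4.5y-t)-2.25p^2.$$
Therefore
$$E_1\ge1.5\sqrt{1-\ell^2}+(4.5p-3.5)(1-\ell)-\rho^2\ell-2.25p^2.$$
For fixed $\rho$, the right side is concave in $\ell$, so it is enough to check endpoints. The following table gives lower bounds on its endpoint values.

| Interval for $\ell$ | $\rho$ | Left endpoint | Right endpoint |
|---|---|---|---|
| $[0,0.28]$ | $0.5$ | $0.109$ | $0.014$ |
| $[0.28,0.6]$ | $0.35$ | $0.006$ | $0.015$ |
| $[0.6,0.8]$ | $0.2$ | $0.132$ | $0.200$ |
| $[0.8,1]$ | $0$ | $0.200$ | $0$ |

Thus $\sigma^*\le7/2$. If $\sigma\ge\sigma^*$, both $E_1$ and $E_2$ are nonnegative. If $\sigma<\sigma^*$, some feasible plan has $E_1<0$. Step 2 completes the proof. ∎

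### Proof of Theorem 5

Let $e=w_s/\mu_s$. The function $c(m)=C_K(m)/\Lambda$ does not depend on $\Lambda$. The function $g(m)=em-c(m)$ is strictly concave on $[0,\xi/s^*]$ and is maximized at $\xi$. Profit divided by $\Lambda$ is at most
$$P(X,n,m)=VX-en-c(m),$$
and optimal plans lie in the compact set given by $0\le X\le\min(1,n+m)$, $0\le n\le V/e$, and $0\le m\le\xi/s^*$.

Since $V>e$, any maximizer of $P$ has $X=1$ and $n=(1-m)^+$. Then $P=V-e+g(m)$ for $m\le1$, and $P$ is strictly decreasing for $m\ge1$. So the maximizer is unique and has $m=\min(\xi,1)$.

Use these capacities, and reduce the load of each nonempty tier by $\Lambda^{-1/2}$. The resulting profit is $\Lambda\max P-O(\sqrt\Lambda)$. By compactness, every sequence of optimal plans satisfies
$$(n,m)\to\big((1-\xi)^+,\min(\xi,1)\big).$$
For $\xi<1$, Theorem 1 gives the result. For $\xi>1$, eventually $n+m<\xi$. If $n>0$, merging would gain at least $\Lambda[g(n+m)-g(m)]>0$. Hence $n=0$. ∎

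### Proof of Proposition 2

Put $b=10^8/K$, $m_0=K/20{,}000$, and $Z=n+m-X$. The pool constraint is $m\le2m_0$. Profit equals $bm_0^2+\Gamma$, where
$$\Gamma=300X-D-10^4Z-b(m-m_0)^2.$$
If $X\ge0.505$, then (4) gives $D+10^4Z\ge200\sqrt{R(X)}\ge180X$. Hence
$$\Gamma\le120X-b(m-m_0)^2.\tag{10}$$
If instead $X<0.505$ and $\Gamma\ge98$, then $Z<0.006$, and so
$$n+m<0.511.\tag{11}$$

Let $K=11{,}000$, so that $m_0=0.55$. The contractor-only plan with $X=0.5$ and slack $10^{-4}$ has $\Gamma>126$. By (10) and (11), every optimal plan has $n+m<m_0$. If $n>0$, merging would strictly raise $\Gamma$. Thus $n=0$.

Let $K=15{,}000$, so that $m_0=0.75$. Put employees in tier 1 with $x=0.26$ and $z_1=10^{-4}$. Put contractors in tier 2 with $m=0.75$ and $X=1$. This plan has $\Gamma>98$. No single-workforce plan reaches $98$:

- If $m=0$, then $\Gamma\le300-bm_0^2<0$.
- If $n=0$ and $X\ge0.505$, then (10) and $X\le m$ give $\Gamma\le120m_0+120^2/(4b)<91$.
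- If $n=0$, $X<0.505$, and $\Gamma\ge98$, then (11) gives $b(m-m_0)^2>380$. This forces $\Gamma<0$, a contradiction.

Every optimal policy therefore uses both workforces. ∎
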